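# A Short Proof of the Hierarchical Median Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plaxton proved that every weighted approximate metric space has a hierarchical clustering, computable in polynomial time, whose $k$-median cost is within a constant factor of optimal for all $k$ at once. We give a short proof from first principles, which does not assume any $k$-median or incremental median approximation result. The same tools also yield Plaxton's companion theorem on hierarchical facility location.

## 1 Introduction

Plaxton's hierarchical median theorem [7] has as a special case the existence of a constant-factor $k$-median algorithm. Both his proof and the later, simpler proof of Lin, Nagarajan, Rajaraman, and Williamson [5] import that part of the theorem from other papers. Here we prove the whole statement directly, using a geometric series, a counting argument, and one recurrence. We first define the problems and identify the earlier ideas that we use.

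### 1.1 Preliminaries

Fix a constant $\alpha\ge 1$, which we may take to be rational. The input is a set $U$ of $n$ points with a symmetric distance function $d\ge 0$ that vanishes exactly on pairs of equal points and satisfies
$$d(x,z)\le \alpha\,(d(x,y)+d(y,z)).$$
Metrics have $\alpha=1$, and squared metrics have $\alpha=2$. A point $x$ has weight $w(x)\ge 0$ and value $v(x)\ge 0$, and both functions extend additively to sets. For a nonempty set $S\subseteq U$ and a map $\sigma:U\to U$, define the *errors*
$$E(S)=\sum_{y\in U}w(y)\,d(y,S),\qquad E(\sigma)=\sum_{y\in U}w(y)\,d(y,\sigma(y)),$$
where $d(y,S)=\min_{s\in S}d(y,s)$. Let $\mathrm{opt}_k$ be the least error of a set of $k$ points. As in [7], a polynomial-time algorithm is called *nice* if its approximation ratio is bounded in terms of $\alpha$ alone. All algorithms below are deterministic.

### 1.2 The incremental median problem

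Given an ordering $s_1,\dots,s_n$ of $U$, write $S_k=\{s_1,\dots,s_k\}$. The ordering has *ratio* $a$ if $E(S_k)\le a\cdot\mathrm{opt}_k$ for $1\le k\le n$.

Mettu and Plaxton [6] gave a nice algorithm for this problem, with ratio about 30 in metric spaces. Dupré la Tour and Saulpic [4] simplified it, and the algorithm of Section 2 is their version with different parameters. The plan of charging the error to balls that the optimum leaves unserved also comes from [6].

Our contribution here is a shorter analysis. The proof in [6] prunes sequences of balls to obtain a disjoint family. We let balls of different radii overlap, which costs only a factor of two. A single claim, (2) below, then shows both that each charge is covered and that the charges can be matched one-to-one with the optimal centers.

### 1.3 The hierarchical median problem

A *hierarchical ordering* is an ordering together with a *parent* $p(s_{k+1})\in S_k$ for each $1\le k<n$. It determines assignments $\sigma_k:U\to S_k$. The assignment $\sigma_n$ is the identity, and $\sigma_k$ arises from $\sigma_{k+1}$ by moving all points assigned to $s_{k+1}$ to its parent. The hierarchical ordering has *ratio* $a$ if $E(\sigma_k)\le a\cdot\mathrm{opt}_k$ for all $k$.

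Plaxton [7] shows, in ten lemmas and two appendices, that any ordering can be given parents at the loss of a factor $4\alpha^3(\alpha+1)$. He then applies [6]. The simplest earlier proof known to us is that of Lin *et al.* [5], which combines a $k$-median algorithm, a nesting lemma, and a doubling argument. In metric spaces it turns a $c$-approximation for $k$-median into ratio $20.71c$; see [1] for a survey. Chrobak *et al.* [2] independently used doubling for incremental medians.

Section 3 recovers Plaxton's factor $4\alpha^3(\alpha+1)$ in one lemma. It uses Dasgupta's rule [3] of attaching a point to the nearest point of a coarser level. The levels are set by error, and the recurrence is of the kind used in [5]. No nesting lemma is needed, since the sets $S_k$ are nested already.

We do not optimize constants, and our final ratio is much larger than those of [5, 7]. The loss relative to [7] lies entirely in Section 2: applying Section 3 to the ordering of [6] gives exactly Plaxton's ratio.

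### 1.4 The hierarchical facility location problem

For $\lambda\ge0$, let $\mathrm{cost}_\lambda(S)=\lambda E(S)+v(S)$, and let $\mathrm{cost}^*_\lambda$ be its minimum over nonempty $S$. A solution consists of a hierarchical ordering and thresholds $0=t_1\le\dots\le t_n\le\infty$. It has *ratio* $a$ if, for every $\lambda\ge0$, the largest $k$ with $t_k\le\lambda$ satisfies
$$\lambda E(\sigma_k)+v(S_k)\le a\cdot \mathrm{cost}^*_\lambda .$$

Plaxton [7] gave a nice algorithm that calls a facility location subroutine. Like him, we take unions of geometrically spaced solutions. We obtain these solutions from a discrete form of the facility location algorithm of [6], combined with the cheapest-point rule of Shmoys, Tardos, and Aardal [8].

### 1.5 Outline

Section 2 constructs the ordering and Section 3 the parents. Section 4 combines them into the main theorem. Section 5, on which the main theorem does not depend, treats facility location.

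## 2 A Nice Incremental Median Algorithm

Put $\beta=2\alpha\ge 2$.

**Theorem 1** *An ordering with ratio $3\beta^9$ can be computed in polynomial time.*

Write $x\sim_\ell y$ if $d(x,y)\le\beta^\ell$. The relaxed triangle inequality gives the following rule, which we use without further comment:
$$x\sim_a y\sim_b z\quad\Longrightarrow\quad x\sim_{\max(a,b)+1}z. \tag{1}$$

Multiplying $d$ and dividing $w$ by the same factor changes no error. We may therefore assume that distinct points are more than $\beta^7$ apart. Let $L\ge0$ be the least integer such that all distances are at most $\beta^L$. It is polynomial in the length of the input.

A *ball* is a pair $(x,\ell)$ with *center* $x\in U$ and *level* $\ell\in\{0,\dots,L\}$.

- It *contains* the points of $B(x,\ell)=\{y: y\sim_\ell x\}$, and its *load* is $\mu(x,\ell)=\beta^\ell\, w(B(x,\ell))$.
- A point $y$ is *near* it if $y\sim_{\ell+1}x$.
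- It is *free* for a set $S$ if no $s\in S$ has $s\sim_{\ell+7}x$.

A ball that is free for $S$ is free for every subset of $S$. If $x\notin S$, then $(x,0)$ is free for $S$.

### 2.1 Algorithm

Start with $S_0=\emptyset$, and do the following for $i=1,\dots,n$.

1. Choose a ball $(x_h,h)$ of maximum load among those free for $S_{i-1}$.
2. For $\ell=h,\dots,1$, choose a point $x_{\ell-1}$ near $(x_\ell,\ell)$ so as to maximize $\mu(x_{\ell-1},\ell-1)$.
3. Set $s_i=x_0$.

We call the balls $(x_h,h),\dots,(x_0,0)$ *chain $i$*, and the first of them its *head*. There are only $n(L+1)$ balls, so the running time is polynomial.

### 2.2 Analysis

**Lemma 2.1** *Let chain $i$ have head $(z,h)$. If $y$ is near the level-$\ell$ ball of this chain, then $y\sim_{h+2}z$ and $y\sim_{\ell+3}s_i$.*

*Proof:* We have $y\sim_{j+2}x_j$ for $\ell\le j\le h$. This is clear for $j=\ell$, and the induction step is $y\sim_{j+1}x_{j-1}\sim_{j+1}x_j$. Taking $j=h$ gives the first claim. The same argument applies to $s_i$, which is near the level-0 ball. Hence $s_i\sim_{\ell+2}x_\ell\sim_{\ell+1}y$, which gives the second claim. ∎

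In particular $s_i\sim_{h+2}z$. As the head is free for $S_{i-1}$, we get $s_i\notin S_{i-1}$, so the algorithm does produce an ordering.

Let $b_S(o)$ be the largest load of a ball that has center $o$ and is free for $S$, or zero if there is no such ball.

**Lemma 2.2** *For all nonempty sets $S$ and $O$,*
$$E(S)\le\beta^9\Big(E(O)+\sum_{o\in O}b_S(o)\Big).$$

*Proof:* Assign every point to a nearest member of $O$, and consider the points $y$ assigned to $o$. If $o\in S$, then $d(y,S)\le d(y,o)$. Otherwise let $\ell$ be the highest level at which $(o,\ell)$ is free for $S$. Then $\ell<L$, so $d(o,S)\le\beta^{\ell+8}$ and
$$d(y,S)\le\beta^9\max\{d(y,o),\beta^\ell\}.$$
The maximum equals $d(y,O)$ unless $y\in B(o,\ell)$. The points of $B(o,\ell)$ contribute at most $\mu(o,\ell)\le b_S(o)$ to the weighted sum of these maxima. Summing over $o$ gives the lemma. ∎

Now fix $k$ and a set $O$ of $k$ points with $E(O)=\mathrm{opt}_k$. Call a ball *served* if some point of $O$ is near it. Every point $y$ contained in an unserved ball of level $\ell$ has $d(y,O)>\beta^\ell$. Let $c_i$ be the largest load of an unserved ball in chain $i$, or zero if there is none.

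**Lemma 2.3** $\sum_{i=1}^k c_i\le 2E(O)$.

*Proof:* No point $y$ is contained in the level-$\ell$ balls of two chains $i<j$. Otherwise, with $(z,h)$ the head of chain $j$, Lemma 2.1 would give $s_i\sim_{\ell+3}y\sim_{h+2}z$. Since $\ell\le h$, this implies $s_i\sim_{h+4}z$, whereas $(z,h)$ is free for $S_{j-1}$.

The total load of the unserved balls in all chains is therefore at most
$$\sum_{y\in U}w(y)\sum_{\ell\ge0:\ \beta^\ell<d(y,O)}\beta^\ell\ \le\ 2\sum_{y\in U}w(y)\,d(y,O).\qquad∎$$

**Lemma 2.4** $\sum_{o\in O}b_{S_k}(o)\le\sum_{i=1}^k c_i$.

*Proof:* Let $f=\max_{o\in O}b_{S_k}(o)$ and $I=\{i\le k: c_i<f\}$. By step 1, the heads of the first $k$ chains have load at least $f$. So for $i\in I$ the head of chain $i$ is served. Let $m$ be the lowest level at which this chain has a served ball, and choose $o_i\in O$ near that ball. We claim that
$$\text{if $(z,h)$ is free for $S_i$ and $z\sim_{h+2}o_i$, then }\mu(z,h)\le c_i. \tag{2}$$

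Indeed, $z\sim_{h+2}o_i\sim_{m+3}s_i$ by Lemma 2.1, so freeness forces $m\ge h+4$. Hence $B(z,h)\subseteq B(o_i,h+3)\subseteq B(o_i,m-1)$. Chain $i$ has a ball $(x_{m-1},m-1)$, which is unserved by the choice of $m$, and $o_i$ was a candidate for its center in step 2. Thus
$$\mu(z,h)\le\mu(o_i,m-1)\le\mu(x_{m-1},m-1)\le c_i,$$
which proves (2).

Taking $z=o_i$ in (2) gives $b_{S_k}(o_i)\le c_i$. Moreover, the points $o_i$ for $i\in I$ are distinct. If $o_i=o_j$ with $i<j$, then by Lemma 2.1 the head of chain $j$ satisfies the hypothesis of (2), although its load is at least $f>c_i$.

Each of the remaining $k-|I|$ points $o\in O$ has $b_{S_k}(o)\le f$, and each of the remaining $k-|I|$ indices $i\le k$ has $c_i\ge f$. The lemma follows. ∎

Lemmas 2.2 to 2.4 give $E(S_k)\le3\beta^9\,\mathrm{opt}_k$, which proves Theorem 1.

## 3 A Nearest-Point Parent Function

In this section the ordering $s_1,\dots,s_n$ is arbitrary.

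### 3.1 Algorithm

Let $M=2\alpha(\alpha+1)$. Let $e_k$ be $E(S_k)$ rounded up to an integer power of $M$, with $e_k=0$ if $E(S_k)=0$. Then $e_1\ge\dots\ge e_n=0$. For $1\le k<n$, let $m$ be the least index with $e_m=e_k$, and let $p(s_{k+1})$ be a point of $S_m$ nearest to $s_{k+1}$. This is a valid parent because $m\le k$.

### 3.2 Analysis

**Lemma 3.1** *For every $k$, we have $E(\sigma_k)\le4\alpha^3(\alpha+1)\,E(S_k)$.*

*Proof:* Since $e_k\le M\cdot E(S_k)$, it suffices to show that $E(\sigma_k)\le2\alpha^2e_k$. We use downward induction on $k$, starting from $E(\sigma_n)=0$.

Let $k<n$, and let $m$ be as above. Let $j$ be the least index with $e_j<e_k$, or $j=n$ if there is none. In either case $j>k$ and $e_j\le e_k/M$. Since $e_k=\dots=e_{j-1}$, the parent of each of $s_{k+1},\dots,s_j$ is a nearest point of $S_m\subseteq S_k$.

Fix a point $y$ and let $x=\sigma_j(y)$. Then $\sigma_k(y)$ is either $x$ or a point of $S_m$ nearest to $x$. In both cases
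$$d(y,\sigma_k(y))\le\alpha\big(d(y,x)+d(x,S_m)\big)\le(\alpha+\alpha^2)\,d(y,x)+\alpha^2d(y,S_m).$$
Multiplying by $w(y)$, summing, and applying the induction hypothesis to $j$, we obtain
$$E(\sigma_k)\le\frac M2\,E(\sigma_j)+\alpha^2E(S_m)\le\alpha^2Me_j+\alpha^2e_k\le2\alpha^2e_k.\qquad∎$$

## 4 A Nice Algorithm for Hierarchical Medians

**Theorem 2** *A hierarchical ordering with ratio $12\alpha^3(\alpha+1)(2\alpha)^9$ can be computed in polynomial time.*

*Proof:* Apply Lemma 3.1 to the ordering of Theorem 1. ∎

## 5 A Nice Algorithm for Hierarchical Facility Location

We keep the notation of Section 2 and first treat a single $\lambda\ge0$. Call a ball $(x,\ell)$ *affordable* if $v(x)\le\lambda\mu(x,\ell)$. Scan the affordable balls in order of nondecreasing level, and keep a ball unless some point is near both it and a ball already kept. For each kept ball, choose a point of least value near it. Let $X_\lambda$ consist of the chosen points and one point of least value in $U$. All ties are broken in a fixed order.

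**Lemma 5.1** *We have $v(X_\lambda)\le2\,\mathrm{cost}^*_\lambda$ and $\lambda E(X_\lambda)\le\beta^9\,\mathrm{cost}^*_\lambda$.*

*Proof:* Let $O$ attain $\mathrm{cost}^*_\lambda$, and let $s$ be the point chosen for a kept ball $(x,\ell)$. If some $o\in O$ is near this ball, then $v(s)\le v(o)$. Otherwise
$$v(s)\le v(x)\le\lambda\mu(x,\ell)\le\lambda\sum_{y\in B(x,\ell)}w(y)\,d(y,O).$$
No point is near two kept balls, so the chosen points have total value at most $v(O)+\lambda E(O)$. The one extra point has value at most $v(O)$. This proves the first bound.

For any affordable ball $(o,\ell)$, some point $y$ is near both it and a kept ball of level at most $\ell$, possibly the same ball. If this kept ball has center $x$ and chosen point $s$, then $o\sim_{\ell+1}y\sim_{\ell+1}x\sim_{\ell+1}s$, and so $o\sim_{\ell+3}s$. Thus no affordable ball is free for $X_\lambda$. It follows that $\lambda\, b_{X_\lambda}(o)\le v(o)$ for every point $o$, and Lemma 2.2 gives the second bound. ∎

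**Theorem 3** *A hierarchical ordering and thresholds with ratio $4\alpha^3(\alpha+1)(\beta^9+8)$ can be computed in polynomial time.*

*Proof:* The set $X_\lambda$ depends only on which balls are affordable. We can therefore list the family $\mathcal F=\{X_\lambda:\lambda\ge0\}$ by trying $\lambda=0$ and $\lambda=v(x)/\mu(x,\ell)$ for each ball of positive load.

Round each positive $v(X)$ with $X\in\mathcal F$ up to an integer power of 2, and let $R$ be the set of results. Begin the ordering with the points of value zero. Then, for each $r\in R$ in increasing order, take a member of $\mathcal F$ of least error among those of value at most $r$, and append its unlisted points. End with the remaining points.

For every $X\in\mathcal F$, some nonempty prefix has error at most $E(X)$ and value at most $4v(X)$. If $v(X)=0$, take the points of value zero. If $v(X)$ rounds up to $r$, take the prefix through stage $r$, whose value is at most $r+r/2+\dots\le 2r\le4v(X)$. Lemma 5.1 now gives
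$$\min_k\mathrm{cost}_\lambda(S_k)\le(\beta^9+8)\,\mathrm{cost}^*_\lambda\qquad\text{for all }\lambda\ge0. \tag{3}$$

Let $\kappa(\lambda)$ be the largest index attaining this minimum. For $j<k$, the difference $\mathrm{cost}_\lambda(S_j)-\mathrm{cost}_\lambda(S_k)$ is nondecreasing in $\lambda$, so $\kappa$ is nondecreasing. The condition $\kappa(\lambda)\ge k$ says that
$$\min_{j\ge k}\mathrm{cost}_\lambda(S_j)\le\min_{j<k}\mathrm{cost}_\lambda(S_j),$$
so it defines a closed set of $\lambda$. This set is therefore an interval $[t_k,\infty)$, where $t_1=0$, and $t_k=\infty$ if the set is empty. These thresholds can be read from the lower envelope of the $n$ lines $\lambda\mapsto\mathrm{cost}_\lambda(S_k)$, and the largest $k$ with $t_k\le\lambda$ is $\kappa(\lambda)$.

Finally, choose parents as in Section 3. Lemma 3.1 gives $\lambda E(\sigma_k)+v(S_k)\le4\alpha^3(\alpha+1)\,\mathrm{cost}_\lambda(S_k)$ for every $k$. Taking $k=\kappa(\lambda)$ and applying (3) proves the theorem. ∎
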